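# Tree Shape Decides Whether Distribution Shift Hurts CoT: An Exact Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain of Thought (CoT) supervision lets a one-layer transformer learn $k$-parity along a balanced binary tree. Yin, Banerjee and Singh analyzed the first gradient step when a fraction $1-\rho$ of the training inputs have all relevant bits equal. They concluded that this shift always hurts, and left other decompositions open. We follow the entire gradient flow of the population loss, with a quadratic link, for every binary tree. For the balanced tree, the harm is permanent and begins at $1-\rho=\Theta(1/k)$. A shift of size $\mathrm{polylog}(k)/k$ keeps the final answer at chance level forever, although every training label is correct. On the other hand, a tree is learned for **every** $\rho>0$ if and only if no step multiplies two subtrees that both have an even number of leaves. Such trees exist with the same number of steps as the balanced tree and just one extra level. Finally, against arbitrary correctly labelled inputs, every tree tolerates a fraction $\Theta(1/k)$ and no more.

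## 1 Introduction

Parity is a standard example of what intermediate supervision can achieve. It is hard for gradient methods that see only final answers, but becomes learnable when the data include a tree of two-bit products [Wies et al., 2023; Kim and Suzuki, 2025].

Yin et al. [2025] asked whether this success survives imperfect data. In their shifted distribution, an input is uniform with probability $\rho$, and otherwise all its relevant bits agree. For the balanced tree and one gradient step, they give a condition for success (their Theorem 4.2), deduce failure at $\rho=0$ (their Corollary 4.3), and argue that every $\rho<1$ is harmful. They name the fixed decomposition as a limitation.

**Motivations.** A poor first step might be repaired by later ones, and a poor tree might be replaced. This leads to our main question:

> How much of the harm can be removed by training longer or by choosing another tree?

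We divide it into three parts.

1. Does the balanced tree recover with unlimited training?
2. Which trees are learned under every shift $\rho>0$, and how deep must they be?
3. How much shift can a tree tolerate if the shifted inputs are arbitrary?

**Choice of gradient flow.** For every $\rho>0$, the intended attention scores are the only ones with zero population loss. Any failure is therefore a failure of optimization. Population gradient flow isolates this effect from sampling error and from limits on training time.

**Contributions.**

1. Theorem 4.1 shows that the balanced tree is never learned once $1-\rho\ge C/k$. At a slightly larger shift, its final answer is at chance level at every training time.
2. Theorem 4.3, our main result, gives a necessary and sufficient condition for a tree to be learned for all $\rho>0$. Corollary 4.4 meets it at depth $\lceil\log_2k\rceil+1$, which is optimal when $k$ is a power of two.
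3. Theorem 4.5 shows that the scale $1/k$ in Theorem 4.1 is optimal, and that no tree improves on it against arbitrary shifts.

## 2 Related works

**Parity with CoT.** Our architecture is that of Kim and Suzuki [2025], who prove one-step learning on uniform inputs. Wen et al. [2025] study a running-product chain. Later work treats reinforcement learning [Lyu et al., 2025], internalization of the chain [Huang et al., 2026; Tsilivis et al., 2026], and supervision from several different chains [Joshi et al., 2026]. The closest work is Yin et al. [2025]. Their one-step condition contains terms of relative size $(1-\rho)k$, so the scale $1/k$ is implicit there. We know of no earlier all-time failure result or classification of trees under their shift.

**Distribution shift.** The shifted distribution comes from Daniely and Malach [2020], who used it to make parity learnable without CoT. Liang et al. [2026] bound the risk of CoT under shift for empirical risk minimizers. Such bounds do not address whether training reaches a minimizer. The failure we find resembles gradient starvation [Pezeshki et al., 2021], in which an easy feature suppresses a useful one.

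**Softmax dynamics.** We borrow two ideas from softmax policy gradient: conservation of the sum of the logits [Agarwal et al., 2021], and invariant regions in which the correct coordinate leads [Mei et al., 2020]. Our change of coordinates follows the correspondence between reparameterized gradient flow and mirror descent [Amid and Warmuth, 2020]. The new difficulty is that our loss has competing basins. The main work is to find invariants that select the right one for every $\rho$.

## 3 Problem setup

**Notation.** We fix $K\ge2$, assume $2k\le d\le Kk$, and take $k$ sufficiently large in terms of $K$. Positive constants $c,C,C_0,\ldots$ depend only on $K$, and $c,C$ may change between lines. We write $\lambda=1-\rho$, $y_+=\max\{y,0\}$, and $\mathcal U$ for the uniform distribution on $\{\pm1\}^d$.

### 3.1 The parity problem

The target is $y=\prod_{j\in P}x_j$ for an unknown $P\subseteq[d]$ of size $k$. In the *leaking distribution* $\mathcal H$, all bits in $P$ equal one uniform sign $s$, and the other bits are independent and uniform. Training uses
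$$\mathcal D_\rho=\rho\,\mathcal U+\lambda\mathcal H,$$
and testing uses $\mathcal U$. All training labels are correct.

### 3.2 Chain of Thought (CoT)

**Task decomposition.** A *tree* is a full binary tree with leaf set $P$. Its internal nodes, or *steps*, are numbered $d+1,\dots,d+k-1$ in any order that puts children before parents. A step $m$ with children $a,b$ has value $x_m=x_ax_b$. The *balanced tree* is the complete tree, for $k$ a power of two, numbered level by level.

A tree node is *odd* or *even* according to its number of leaves. Under $\mathcal H$, odd nodes equal $s$ and even nodes equal $1$. A step is **even–even** if both its children are even.

**Feedforward layer.** We use $\phi(z)=2z^2-1$. This is the lowest-degree polynomial meeting the requirements of Yin et al.: it is even, with $\phi(0)=-1$, $\phi(\pm1)=1$ and $\phi'(0)=0$. Their own choice is a smoothed version of $2|z|-1$, which we consider in Proposition 4.2.

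**Teacher forcing.** Step $m$ has logits $\boldsymbol w_m\in\mathbb R^{m-1}$ and softmax scores $\sigma_j(\boldsymbol w_m)$. The loss and the training dynamics are
$$L(\mathbf W)=\frac12\sum_m\mathbb E_{\mathcal D_\rho}\Big(\phi\Big(\sum_{j<m}\sigma_j(\boldsymbol w_m)x_j\Big)-x_m\Big)^2,\qquad \dot{\mathbf W}=-\nabla L,\qquad\mathbf W(0)=0.$$
At test time, each step reads the values generated by earlier steps. The root's output is the answer $\hat y$.

**Success and failure.** A tree is *learned* if, at every step, the scores of both children tend to $1/2$ as $t\to\infty$. By induction over the steps, the generated chain then converges to the true chain on every input.

A step is *stuck* if, at every time $t\ge0$,
$$\mathbb E_{\mathcal U}\Big(\phi\Big(\sum_{j<m}\sigma_j(\boldsymbol w_m)x_j\Big)-x_m\Big)^2\ge\frac9{16}.$$
Thus a stuck step errs even when all earlier tokens are correct, and its tree is not learned.

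## 4 Theoretical results

### 4.1 Longer training does not rescue the balanced tree

**Theorem 4.1.** *There is $C_0=C_0(K)$ such that the following hold for the balanced tree.*

*(a) If $1-\rho\ge C_0/k$, the first step of the second level is stuck.*

*(b) If $1-\rho\ge C_0(\log k)^{K+1}/k$, the attention of the root converges to the uniform distribution on $P$. Moreover, at every time,*
$$\Pr_{\mathcal U}[\operatorname{sign}\hat y=y]\le\tfrac12+2e^{-k/50}.$$

This answers Question 1. The failure that Yin et al. identify at $\rho=0$ extends to almost the whole interval and to all training times.

*Proof sketch.* On a leaked input, an even step must output $1$. It can do so by attending only to odd nodes, or only to even nodes. Odd nodes are more numerous, so the flow moves toward them. At an even–even step, this moves attention away from both children. Once each child has less than a third of the score of a leaf, the uniform examples also favor the leaves, and the children never recover. The full proof is in Appendix B. ∎

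Permanent failure also occurs with the original link.

**Proposition 4.2.** *Replace $\phi$ by the link of Yin et al., which equals $d^3z^2+d^{-3}-1$ for $|z|<d^{-3}$ and $2|z|-1$ elsewhere. If $\rho\le2/5$, the first second-level step of the balanced tree gives its two children total attention below $1/2$ at every time.*

### 4.2 Characterizing the trees that survive every shift

**Theorem 4.3.** *A tree is learned for every $\rho\in(0,1]$ if and only if it has no even–even step. If it has one, its first even–even step is stuck for every $\rho\le1/2$.*

The condition does not depend on the order of the steps. The required size of $k$ does not depend on $\rho$, so $\rho$ may even be exponentially small in $k$. The endpoint $\rho=0$ is impossible for every tree, because all relevant bits then keep equal scores at the first step.

**Corollary 4.4 (One extra level suffices).** *Some tree with $k-1$ steps and depth at most $\lceil\log_2k\rceil+1$ is learned for every $\rho>0$. If $k$ is a power of two, no shallower tree has this property.*

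*Proof.* Recursively split a set of $n\ge2$ leaves into parts of sizes
$$\Big(\frac{n-1}2,\frac{n+1}2\Big)\ \text{ if $n$ is odd},\qquad\Big(\frac n2,\frac n2\Big)\ \text{ if }n\equiv2\ (\mathrm{mod}\ 4),\qquad\Big(\frac n2-1,\frac n2+1\Big)\ \text{ if }4\mid n.$$
Every split has an odd part. Each part has size at most $n/2+1$, so a node at depth $h$ has at most $2+(k-2)/2^h$ leaves. At $h=\lceil\log_2k\rceil$ it has at most two. If $k$ is a power of two, the only tree of depth $\log_2k$ is complete, and its root is even–even. ∎

For example, with eight leaves the construction gives
$$\big(x_1(x_2x_3)\big)\big((x_4x_5)(x_6(x_7x_8))\big).$$
The running product $((x_1x_2)x_3)\cdots$ also satisfies the condition. These results answer Question 2.

**Why the shape matters.** If both children are odd, the leak pushes attention toward the class that contains them. If one child is odd and one is even, the leaked target is $s$. The leak then favors an equal split between the two classes, which agrees with the correct solution. Only an even–even step is pushed toward a class containing neither child.

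*Proof sketch of Theorem 4.3.* For the *if* direction, we use the coordinates $r_j=e^{-w_j}$. After a change of time, the leak contributes nothing to the derivative of $r_i-r_j$ when $i,j$ have the same parity. We find linear inequalities in $r$ that the flow preserves for every $\rho>0$. They keep each child ahead of its class and exclude all wrong limit points.

For the *only if* direction, the first even–even step moves most of its attention to odd nodes. Returning would require the loss to increase. The full proofs are in Appendices B and C. ∎

### 4.3 The scale $1/k$ is optimal for arbitrary shifts

**Theorem 4.5.** *Fix any tree, and train on $(1-\lambda)\mathcal U+\lambda\mathcal D$ with correct labels.*

*(a) If $\lambda\le1/(40d)$, the tree is learned for every input distribution $\mathcal D$.*

*(b) There is an input distribution $\mathcal D$ for which the first step is stuck whenever $\lambda\ge C_0/k$.*

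Part (a) matches Theorem 4.1(a) up to a constant factor. Part (b) shows that no tree does better against an adversary who chooses the inputs. This answers Question 3.

## 5 Conclusion

Under the shift of Yin et al., one combinatorial property decides whether a parity tree is learned at every shift level $\rho>0$. The balanced tree lacks this property and fails permanently under a vanishing shift. One extra level removes the failure without changing the model, the loss or the number of steps.

**Limitations.** Our results concern population gradient flow for large $k$. We give no convergence rate or sample bound, so the shift may still slow the trees that survive it. Apart from Proposition 4.2, the proofs use the quadratic link. For a general tree with an even–even step, we prove failure of that step; failure of the final answer is proved only for the balanced tree. We do not treat flipped labels.

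# Technical Appendices

## A The flow and its gradients

Teacher forcing decouples the steps. Fix a step $m$ with children $a,b$. All node indices below are smaller than $m$. The nodes fall into three *classes*: odd, even, and irrelevant inputs. Nodes other than $a,b$ form the *bulk*. Put
$$A=\sigma_a+\sigma_b,\quad B=1-A,\quad Q=\sum_j\sigma_j^2,\quad V=\sum_{\text{bulk}}\sigma_j^2,\quad q=\max_{\text{bulk}}\sigma_j.$$
Note that $V\le qB$.

Let $n_o,n_e$ count the odd and even nodes before $m$. Every odd step has its own even child, so at most half of all steps are odd. Hence $k\le n_o\le3k/2$. If no even–even step precedes $m$, every earlier even node has two odd children, both in the bulk. In that case,
$$\#\{\text{odd bulk nodes}\}\ge2n_e.\tag{1}$$

### A.1 Reciprocal coordinates

Let $z=\sum_j\sigma_jx_j$ and $z_*=(x_a+x_b)/2$, so that $z_*^2=(1+x_m)/2$. Step $m$ contributes $2\ell$ to $L$, where $\ell=\mathbb E(z^2-z_*^2)^2$. Define
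$$g_j=-\frac{\partial\ell}{\partial\sigma_j}=4\,\mathbb E[(z_*^2-z^2)zx_j],\qquad\bar g=\sum_j\sigma_jg_j.$$
Under any input distribution, $|g_j|\le4$. The flow satisfies
$$\dot w_j=2\sigma_j(g_j-\bar g),\qquad\dot\ell=-2\sum_j\sigma_j^2(g_j-\bar g)^2.$$
The function $\dot\ell$ is integrable and Lipschitz in $t$, so it tends to zero. Every limit point of $\sigma$ is therefore *stationary*, meaning that $g_j=\bar g$ whenever $\sigma_j>0$.

Set $r_j=e^{-w_j}$ and $Z=\sum_j1/r_j$, and change time by $d\tau=2\,dt/Z$. Primes denote $\tau$-derivatives. Since $\sum_jw_j$ is conserved,
$$r_j'=\bar g-g_j,\qquad r_j(0)=1,\qquad\prod_jr_j=1,\qquad\sigma_j=\frac1{Zr_j}.\tag{2}$$
The time $\tau$ ranges over all of $[0,\infty)$. Otherwise every $r_j$ would be bounded above, and hence bounded away from zero by the product identity. Then $Z$ would be bounded, which forces $\tau\to\infty$.

We repeatedly use an elementary *invariance principle*. Suppose finitely many $C^1$ functions start nonnegative. Suppose also that, whenever all are nonnegative, each vanishing one has positive derivative. Then all remain nonnegative.

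Write $g_j=\rho u_j+\lambda h_j$, where $u$ and $h$ are computed under $\mathcal U$ and $\mathcal H$.

### A.2 The uniform gradient

Call a set of tree nodes a *relation* if the product of their values is identically $1$. Over $\mathbb F_2$, the $k-1$ parent–children triples form a basis of the relations. When we sum these triples over a set of steps, each connected component of $i$ steps leaves $i+2$ nodes. Different components leave disjoint sets.

Hence the only relations of size three are the parent–children triples. Those of size four, called *quadruples*, consist of a node, one of its children, and the two children of its other child. Expanding moments gives
$$\mathbb E_{\mathcal U}z^2=Q,\qquad\mathbb E_{\mathcal U}[x_mz^2]=2\sigma_a\sigma_b.\tag{3}$$

For each quadruple of nodes before $m$ that contains $j$, multiply the other three scores. Let $R_j$ be $24$ times the sum of these products, and put $\gamma(y)=(2-12Q)y+8y^3$. Since $\mathbb E_{\mathcal U}[z^3x_j]=3Q\sigma_j-2\sigma_j^3+R_j/4$, we obtain
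$$u_j=\gamma(\sigma_j)-R_j\quad\text{for bulk }j,\tag{4}$$
$$u_a=2\sigma_b+\gamma(\sigma_a)-R_a=2AB(1+A)+2(\sigma_b-\sigma_a)^3-12\sigma_aV-R_a.\tag{5}$$
The formula for $u_b$ is symmetric.

Each node lies in at most four quadruples. Among nodes before $m$, a child $a$ or $b$ can only be the top of a quadruple. We call the other three nodes an *attached triple*. Each child has at most two attached triples, and all these triples are disjoint subsets of the bulk. By AM–GM,
$$R_a+R_b\le8qV.\tag{6}$$

Suppose $q\le A$, and let $V_0$ be the sum of squared bulk scores in one quadruple. Any three of its nodes include two bulk nodes, so the product of their scores is at most $AV_0/2$. The quadruple thus contributes at most $48AV_0$ to $\sum_jR_j$. Summing gives
$$\sum_jR_j\le192AV.\tag{7}$$

Finally, if $f(y)=\kappa y+8y^3$ for any real $\kappa$, then $f(y)/y$ increases for $y>0$. Therefore
$$f(x)-f(y)\ge\min\{0,f(x)\}\qquad(0\le y\le x).\tag{8}$$

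### A.3 The leaked gradient

Let $\alpha,\beta,\omega$ be the total scores of the odd, even and irrelevant classes. By symmetry, every irrelevant input has score $\nu=\omega/(d-k)\le\omega/k$. Under $\mathcal H$,
$$z=s\alpha+\beta+\zeta,$$
where $\zeta$ is symmetric, independent of $s$, and has variance $v=\omega\nu\le\omega/k$. The gradient $h$ is constant on each class, with values $h_o,h_e,h_n$.

**Lemma A.1.**

*(a) If step $m$ is even and $\alpha\ge\max\{\beta,\nu\}$, then*
$$h_o-h_e\ge2(\alpha-\beta)(1-\alpha),\qquad h_o-h_n\ge2(\alpha-\nu)(\alpha-\beta)(1-\alpha).$$

*(b) If step $m$ is odd, then $h_e-h_o$ has the sign of $\alpha-\beta$. Moreover, $h_o\ge h_n$ if $\nu\le\alpha\le\beta+3\omega/2$, and $h_e\ge h_n$ if $\nu\le\beta\le\alpha+3\omega/2$.*

*Proof.* (a) Here $z_*^2=1$. With $D=1-\alpha^2-3\beta^2-3v$, expansion gives
$$h_o=4\alpha D,\quad h_e=4\beta(1-\beta^2-3\alpha^2-3v),\quad h_n=4\nu(1-3\alpha^2-3\beta^2-3v+2\nu^2).\tag{9}$$
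Thus $h_o-h_e=4(\alpha-\beta)(1-(\alpha-\beta)^2-3v)$. The last factor is at least $(1-\alpha)/2$, since $3v\le\omega/2$. Also $h_n\le4\nu D$, and
$$D=\beta(1+\alpha-3\beta)+\omega(1+\alpha)-3v\ge2\beta(\alpha-\beta)+\frac\omega2\ge\frac{(\alpha-\beta)(1-\alpha)}2.$$

(b) Here $z_*^2=(1+s)/2$. With $f(y)=(2-12(\alpha^2+\beta^2+v))y+8y^3$,
$$h_o=2\beta+f(\alpha),\qquad h_e=2\alpha+f(\beta),\qquad h_n=f(\nu).$$
Hence $h_e-h_o=4(\alpha-\beta)((\alpha-\beta)^2+3v)$.

If $\nu\le\alpha$, (8) gives $h_o-h_n\ge\min\{2\beta,h_o\}$. Put $T=\alpha+\beta$. If also $\alpha-\beta\le3\omega/2$, then
$$h_o=2T\omega(1+T)-2(\alpha-\beta)^3-12\alpha v\ge2T\omega(1+T)-3\omega T^2-T\omega\ge0.$$
The claim for $h_e$ is symmetric. ∎

## B Proofs of the failure results

At an even–even step, $\alpha\ge\beta$ implies $A\le1/2$. By (3) and Cauchy–Schwarz, it then follows that
$$\mathbb E_{\mathcal U}(z^2-z_*^2)^2\ge\big(\mathbb E_{\mathcal U}[x_m(z_*^2-z^2)]\big)^2=\Big(\frac12-2\sigma_a\sigma_b\Big)^2\ge\frac9{64}.\tag{10}$$
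So the step is stuck if $\alpha\ge\beta$ at all times.

### B.1 The odd class takes over

**Lemma B.1.** *Let $m$ be an even–even step in one of the following cases.*

- *Case I: $n_e\le n_o/2$. Put $S=1$.*
- *Case II: $m$ is the root of the balanced tree. Put $S=\log k$.*

*If $\lambda\ge C_0S^{K+1}/k$, there is a time $\theta$ at which $\alpha=19/20$ and the even scores are within a factor two of each other. On $[0,\theta]$, we have $\alpha>\beta$ and all scores are $O(1/k)$.*

*Proof.* Fix a relevant input, denote its index by $0$, and put $p=\sigma_0$. Initially $\alpha\le3/5$. Let $\theta$ be the first $\tau$ at which $\alpha=19/20$ or one of the following fails:
$$r_j>0.9\,r_0\ \text{ for all }j,\qquad r_j<1.1\,r_0\ \text{ for odd }j.\tag{11}$$
On $[0,\theta]$, we have $c/k\le p\le1.1/k$, and every score is at most $p/0.9$. Consequently $|u_j|\le C/k$ and $\alpha-\nu\ge c$. Also $r_0\le2$, since $\min_jr_j\le1$.

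Define
$$\Gamma_o=0,\qquad\Gamma_e(\tau)=\lambda\int_0^\tau(h_o-h_e),\qquad\Gamma_n(\tau)=\lambda\int_0^\tau(h_o-h_n).$$
By (2),
$$|r_j-r_0-\Gamma_{\mathrm{class}(j)}|\le C\tau/k.\tag{12}$$
Whenever $\alpha\ge\beta$, Lemma A.1(a) gives $\Gamma_e',\Gamma_n'\ge c\lambda(\alpha-\beta)$.

*The gap in Case I.* By (11), $\alpha-\beta\ge pn_o(1/1.1-1/1.8)\ge c$.

*The gap in Case II.* The odd nodes are the $k$ leaves, and by symmetry they all have score $p$. We claim that $\Gamma_e\ge0$ and that $r_l-r_0\ge\Gamma_e/2$ for each of the $k-4$ even bulk nodes $l$. While these inequalities hold,
$$\alpha-\beta\ge\Big(4-\frac2{0.9}\Big)p+\sum_lp\Big(1-\frac{r_0}{r_l}\Big)\ge c\Big(\frac1k+\min\{\Gamma_e,1\}\Big).\tag{13}$$
In particular, $\Gamma_e'\ge c\lambda/k>0$. Since $Q<1/6$, the function $\gamma$ is increasing, so
$$(r_l-r_0-\Gamma_e/2)'\ge\Gamma_e'/2-R_0\ge c\lambda/k-C/k^3>0.$$
The invariance principle proves the claim. By (13), $1/k+\Gamma_e$ grows exponentially at rate at least $c\lambda$ until $\Gamma_e=1$. Thus $\alpha-\beta\ge c$ for $C\log k/\lambda\le\tau\le\theta$.

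*Conclusion in both cases.* Choose $C_1$ so that, with $\tau_1=C_1S/\lambda$, the assumption $\theta\ge\tau_1$ implies $\Gamma_e(\tau_1),\Gamma_n(\tau_1)\ge100K$.

Up to time $\min\{\theta,\tau_1\}$, we have $|r_j'|\le8\lambda+C/k\le C\lambda$, and hence $r_j\le C_2S$. Apply the product identity, using (11) for the $k$ leaves and this bound for the at most $Kk$ other nodes. It gives
$$r_0\ge(C_2S)^{-K}/1.1.$$
For large $C_0$, the error in (12) is therefore at most $r_0/20$. So (11) holds strictly throughout this interval.

If $\theta\ge\tau_1$, then at $\tau_1$ every non-odd node has $r_j\ge100K$. Their total score is at most $Kk\cdot2p/(100K)<1/20$, a contradiction. Hence $\theta<\tau_1$ and $\alpha(\theta)=19/20$. Finally, all even $r_l$ lie within $r_0/20$ of $r_0+\Gamma_e$, which gives the factor two. ∎

### B.2 Proof of Theorem 4.1

In part (a), the step is $m=d+k/2+1$, and Case I applies. There are no quadruples before $m$, so all leaves obey the same equation and have the same score $p$. In part (b), Case II applies, and the leaves again have equal scores.

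At time $\theta$, we have $p=0.95/k$. Since $n_e\ge k/2$, each even score is at most $0.2/k$. Also $\nu\le0.05/k$. Thus
$$r_j\ge3r_0\qquad\text{for all }j\notin P.\tag{14}$$
While (14) holds, $\beta\le\alpha/3$ and $Q\le p\le1/k$. Equations (4) and (5) give, for every $j\notin P$,
$$u_0-u_j\ge\Big(2-\frac{12}k\Big)\frac{2p}3-\frac{2p}3-96p^3\ge\frac p2.$$
Lemma A.1(a) gives $h_o\ge h_j$, strictly if $\alpha<1$. Hence $g_0>g_j$ and $g_0\ge\bar g$ whenever $\alpha<1$. It follows that
$$(r_j-3r_0)'=(g_0-g_j)+2(g_0-\bar g)>0,$$
so (14) persists. Thus $\alpha>\beta$ at all times, proving (a). The same comparison shows that every stationary limit point has $\alpha=1$, so attention converges to the uniform distribution on $P$.

For the accuracy bound in (b), all generated tokens lie in $[-1,1]$. They contribute at most $\beta<1/2$ in absolute value to the root's attention output. The inputs contribute a sum of independent signs whose squared coefficients total at most $1/k$. By Hoeffding's inequality, this sum has absolute value below $1/5$ with probability at least $1-2e^{-k/50}$. On that event, $\hat y<2(0.7)^2-1<0$. Since $y$ is a uniform sign, the bound follows. ∎

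### B.3 Proof of Theorem 4.3: the condition is necessary

Let $m$ be the first even–even step, and let $\rho\le1/2$. By (1), Case I of Lemma B.1 applies.

At time $\theta$, every leaked input has $|z|\ge0.9$, so the leaked loss is at most $0.04$. By (3), the uniform loss is
$$\tfrac12+\mathbb E_{\mathcal U}z^4-Q-2\sigma_a\sigma_b\le\tfrac12.$$
Hence $\ell\le\rho/2+0.04\lambda$ from then on.

Suppose that $\alpha=\beta$ at a later time. On leaked inputs with $s=-1$, we then have $z=\zeta$. The leaked loss is therefore at least $(1-v)^2/2\ge1/2-1/k$. Together with (10) and $\rho\le\lambda$, this gives
$$\ell\ge\frac{9\rho}{64}+\lambda\Big(\frac12-\frac1k\Big)>\frac\rho2+0.04\lambda,$$
a contradiction. So $\alpha>\beta$ forever, and the step is stuck. ∎

### B.4 Proof of Theorem 4.5(b)

Let $a,b$ be the children of step $d+1$. Under $\mathcal D$, set $x_a=x_b=1$, give the other relevant bits one common uniform sign, and leave the irrelevant bits uniform.

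The formulas for an even–even step apply, with $\{a,b\}$ as the even class and the other $k-2$ leaves as the odd class. There are no quadruples. Case I of Lemma B.1 goes through with $k-2$ leaves, which affects only constants.

On $[0,\theta]$ we have $\beta=O(1/k)$, so (9) gives $|\Gamma_e-\Gamma_n|\le C\tau/k$. Absorbing this into (12) shows that $\sigma_a,\sigma_b\le2\nu\le0.1/k$ at time $\theta$. Thus $r_j\ge3r_0$ for every node outside the odd class. The argument of Section B.2 preserves these inequalities, and (10) completes the proof. ∎

### B.5 Proof of Proposition 4.2

Use $\ell=\frac14\mathbb E(\phi(z)-x_m)^2$ with the new link. Equation (2) still holds, with $g_j=\mathbb E[\psi x_j]$ and $\psi=(x_m-\phi(z))\phi'(z)/2$. Here $|\psi|\le2$, and
$$\psi=2z_*^2\operatorname{sign}z-2z\qquad\text{for }|z|\ge d^{-3}.$$
We check the two gradient estimates needed in Case I of Lemma B.1.

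First, (11) gives $\alpha-\beta\ge c$. Under $\mathcal H$, Chebyshev's inequality then gives $sz\ge d^{-3}$ with probability $1-O(1/k)$. Up to errors $O(1/k)$, we get $h_o=2(1-\alpha)$, $h_e=-2\beta$ and $h_n=0$. Thus $\Gamma_e',\Gamma_n'\ge c$, and $\tau_1$ can be taken constant.

Second, up to time $\min\{\theta,\tau_1\}$, the bound $|r_j'|\le4$ and the product identity give $c\le r_j\le C$. So all scores are $\Theta(1/k)$. For every $j$, we can flip at most two inputs so as to negate $x_j$ and preserve $x_m$. This changes $z$ by $O(1/k)$, and it changes $\psi$ by $O(1/k)$ unless $|z|\le C/k$. Conditional on the relevant bits, the latter event confines the sum of the irrelevant bits to $O(1)$ values. Its probability is thus $O(k^{-1/2})$. Pairing each input with its flipped version gives $|u_j|=O(k^{-1/2})$.

The error in (12) is now $o(1)$, and the rest of Lemma B.1 is unchanged. At time $\theta$, the loss is at most $\rho/2+0.01\lambda+o(1)$. When $\alpha=\beta$, it is at least $\lambda/2-o(1)$, which is larger for $\rho\le2/5$. Hence $A\le\beta<1/2$ at all times. ∎

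## C Proofs of the success results

Throughout this appendix $\rho>0$. Let $\sigma^*$ put score $1/2$ on each child.

### C.1 A convergence criterion

**Lemma C.1.** *Train on any mixture that gives weight $\rho>0$ to $\mathcal U$. Suppose every limit point with $A<1/2$ satisfies $g_a+g_b>2\bar g$. Then $\sigma\to\sigma^*$.*

*Proof.* We have
$$\frac{g_a+g_b}2-\bar g=4\,\mathbb E\big[z(z+z_*)(z-z_*)^2\big].$$
Suppose $A\ge1/2$. When $z_*=\pm1$, we have $zz_*\ge A-B\ge0$, so the integrand is nonnegative. When $z_*=0$, it equals $z^4$. By (3),
$$\mathbb E_{\mathcal U}[z^2\mid z_*=0]=(\sigma_a-\sigma_b)^2+V,\tag{15}$$
which is positive unless $\sigma=\sigma^*$. So $g_a+g_b>2\bar g$ at every limit point other than $\sigma^*$.

If $\sigma^*$ were not a limit point, compactness and (2) would give $(r_a+r_b)'\le-\delta$ for some $\delta>0$ and all large $\tau$. This contradicts $r_a+r_b>0$. Thus $\sigma^*$ is a limit point, and the nonincreasing loss tends to zero. By (15), its only zero is $\sigma^*$. ∎

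### C.2 Comparing the uniform gradients

Put $\mu=\min\{\sigma_a,\sigma_b\}$ and $M=\max\{\sigma_a,\sigma_b\}$. We use two order conditions.

- In any tree, $\sigma$ is *strongly ordered* if all bulk scores are at most $\mu$.
- In a tree without even–even steps, with $a$ odd and $b$ even, $\sigma$ is *weakly ordered* if even bulk scores are at most $\sigma_b$ and all other bulk scores are at most $\mu$.

Either condition gives $q\le M$, and hence $A>0$. It also gives
$$R_a+R_b\le12\mu V.\tag{16}$$
In the strong case, this follows from (6). In the weak case, every attached triple contains two siblings, and hence an odd node. That node has score at most $\mu$, and AM–GM applies to the other two.

Let $\bar u_o$ and $\bar r_o$ be the unweighted averages of $u_j$ and $r_j$ over the odd bulk nodes. There are at least $k-2$ such nodes.

**Lemma C.2.** *Let $\sigma$ be strongly or weakly ordered.*

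*(a) If $j$ is in the bulk and $\sigma_j=\sigma_a$, then $u_a-u_j\ge\sigma_b/2$. The same holds with $a,b$ exchanged.*

*(b) Suppose $A<1/2$. If $i$ is a child of score $\mu$ and $j$ is a bulk node with $\sigma_j\le\mu$, then $u_i>u_j$. In the strong case, $u_i-u_j\ge A/4$.*

*(c) Suppose all scores are positive. In the strong case, every bulk node $l$ satisfies*
$$u_a+u_b+2\bar u_o>4u_l.$$
*In the weak case, every odd bulk node $j$ and every even bulk node $l$ of largest score satisfy*
$$u_a+u_b+\bar u_o>2u_j+u_l.$$

*Proof.* **(a)** By (4) and (5), it suffices to prove
$$R_a\le\tfrac32\sigma_b,\qquad R_b\le\tfrac32\sigma_a.\tag{17}$$
In the strong case, (6) gives $R_a+R_b\le8\mu^2B\le4AB\mu\le\mu$.

Otherwise $\sigma$ is weakly ordered and $\sigma_a<\sigma_b$. Then (16) gives $R_a\le12\sigma_a\sigma_bB\le6AB\sigma_b\le\frac32\sigma_b$.

Both children of $b$ are odd, so each triple attached to $b$ has two odd nodes and one even node. The two odd scores are at most $\sigma_a$, and the smaller is at most $\alpha/3$. The at most two even scores in these triples are each at most $\sigma_b$, so they total at most $2\beta/3$. Therefore
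$$R_b\le24\,\sigma_a\cdot\frac\alpha3\cdot\frac{2\beta}3\le\frac43\sigma_a.$$

**(b)** By (8), $u_i-u_j\ge\min\{2M-R_i,\,u_i\}$. The first term is at least $M/2\ge A/4$ by (17). For the second, (5) and (16) give
$$u_i\ge2AB(1+A)-24\mu MB\ge2AB(1-2A)>0.$$
In the strong case, using (6) instead gives
$$u_i\ge2AB(1+A)-20\mu^2B\ge AB(2-3A)\ge A/4.$$

**(c)** Put $\Lambda=A^3B+AV$, so that $0<\Lambda\le2AB$. We have $Q\le A$. Also $12A-2\le64A^3$, since the difference is $2(4A-1)^2(2A+1)$. Thus (4) and (7) give
$$\bar u_o\ge-\frac{64A^3B+192AV}{k-2}\ge-\frac{192\,\Lambda}{k-2}.\tag{18}$$
By (5),
$$u_a+u_b=4AB(1+A)-12AV-R_a-R_b.\tag{19}$$

*Case 1: $q\le A/2$.* This includes the strong case. By (6),
$$u_a+u_b\ge4AB(1+A)-16AV.$$
Since $Q\ge A^2/2+V$, every bulk node $j$ satisfies
$$u_j\le\gamma(\sigma_j)\le G:=A(1-2A^2-6V)_+.$$
If $G>0$, then $u_a+u_b-4G\ge4A^3+8AV\ge\Lambda$. If $G=0$, use $V\le B\min\{A/2,B\}$ to get
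$$u_a+u_b\ge4AB\big(1+A-4\min\{A/2,B\}\big)\ge\tfrac43AB\ge\Lambda/2.$$
So $u_a+u_b-4G\ge\Lambda/2$. For large $k$, both claims follow from (18).

*Case 2: $q>A/2$.* The vector is weakly ordered, and $q=\sigma_l\le\sigma_b$. Put $y=A-q$. Then $\sigma_j\le\sigma_a\le y$ and $\sigma_a^2+\sigma_b^2\ge q^2+y^2$. From (19) and (16),
$$\begin{aligned}
u_a+u_b-\gamma(q)&\ge4AB(1+A)-24yV-q(2-4q^2-12y^2)\\
&\ge2AB(2-A)-q(2-3A^2).
\end{aligned}$$
The second line uses $24yV\le24yqB\le6A^2B$ and $4q^2+12y^2\ge3A^2$. Moreover, $Q\ge\sigma_a^2+2q^2$, so
$$\gamma(\sigma_j)\le\sigma_j(2-24q^2)\le y(2-6A^2)_+.$$
Consequently,
$$u_a+u_b-u_l-2u_j\ge2AB(2-A)-q(2-3A^2)-2(A-q)(2-6A^2)_+.$$
The right side is affine in $q\in[A/2,A]$, so it suffices to check the endpoints.

| Endpoint | Value | Lower bound |
|---|---|---|
| $q=A$ | $A(2-6A+5A^2)$ | $A/5$ |
| $q=A/2$, with $A^2\le1/3$ | $A(1-6A+\frac{19}2A^2)$ | $A/19$ |
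| $q=A/2$, with $A^2>1/3$ | $A(3-6A+\frac72A^2)$ | $3A/7$ |

Each bound is at least $\Lambda/38$. For large $k$, (18) completes the proof. ∎

### C.3 Proof of Theorem 4.3: the condition is sufficient

Assume the tree has no even–even step. By (1) and the AM–HM inequality, every node $l$ satisfies
$$\bar r_o\le2r_l\quad\Longrightarrow\quad\sum_{\text{odd bulk}}\sigma_j\ge\frac{2n_e}{Z\bar r_o}\ge n_e\sigma_l.\tag{20}$$
We treat the two possible kinds of steps separately.

**Both children are odd.** We show that the flow preserves
$$r_j-r_a\ge0,\quad r_j-r_b\ge0\qquad\text{for bulk }j,\tag{21}$$
$$4r_l-2\bar r_o-r_a-r_b\ge0\qquad\text{for even }l.\tag{22}$$
All hold initially. While they hold, $\sigma$ is strongly ordered, and (20) gives $\alpha\ge\beta$. Also $\alpha\ge\nu$. Lemma A.1(a) therefore gives $h_o\ge h_e,h_n$.

If a constraint in (21) is tight, its derivative is positive by Lemma C.2(a). The left side of (22) has derivative
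$$\rho(u_a+u_b+2\bar u_o-4u_l)+4\lambda(h_o-h_e),$$
which is positive by Lemma C.2(c). Hence all constraints persist.

Consider a limit point with $A<1/2$. Some bulk node $j$ has positive score, and hence so does the lighter child $i$. The inequalities $h_o\ge h_e,h_n$ pass to the limit. Lemma C.2(b) now gives $g_i>g_j$, contradicting stationarity. There is no such limit point, so Lemma C.1 applies.

**The child $a$ is odd and the child $b$ is even.** We show that the flow preserves
$$r_j-r_b\ge0\ \text{ for bulk }j,\qquad r_j-r_a\ge0\ \text{ for non-even bulk }j,\tag{23}$$
$$2r_j+r_l-\bar r_o-r_a-r_b\ge0\qquad\text{for odd bulk }j\text{ and even bulk }l.\tag{24}$$
All hold initially, and (23) says that $\sigma$ is weakly ordered.

In (24), the coefficients sum to zero within each class. The leaked gradient therefore cancels, and the derivative is
$$\rho(u_a+u_b+\bar u_o-2u_j-u_l).$$
If this constraint is tight while all others hold, then $l$ has the largest even bulk score. The derivative is then positive by Lemma C.2(c).

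Now suppose a constraint in (23) is tight, so a child $i$ ties with a bulk node $j$. By Lemma C.2(a), it suffices to show $h_i\ge h_j$. There are four cases.

1. If $i,j$ are in the same class, then $h_i=h_j$.
2. If $i=a$ and $j$ is irrelevant, then $\nu\le\alpha\le n_o\nu\le3\omega/2$. Lemma A.1(b) applies.
3. If $i=b$ and $j$ is irrelevant, then $\nu\le\beta\le n_e\nu\le\omega$. Lemma A.1(b) applies again.
4. Suppose $i=b$ and $j$ is odd. For every even bulk node $l$, (24) gives $\bar r_o\le r_b+r_l-r_a\le2r_l$. By (20), the odd bulk has at least as much total score as the even bulk. This also holds if the even bulk is empty. Since $\sigma_a\ge\sigma_j=\sigma_b$, we get $\alpha\ge\beta$, and hence $h_e\ge h_o$.

So all constraints persist, and every limit point is weakly ordered. Consider one with $A<1/2$. Since $B>0$, we have $\sigma_b>0$, and hence $g_b=\bar g$.

Suppose first that $\sigma_a\ge\sigma_b$. Lemma C.2(b) gives $u_b>u_j$ for every bulk node $j$. By stationarity, all even bulk scores vanish. Thus $\nu\le\beta=\sigma_b\le\alpha$, and Lemma A.1(b) gives $h_e\ge h_o,h_n$. Now $g_b>g_j$ for every bulk node, contradicting $B>0$.

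Hence $\sigma_a<\sigma_b$. We claim that all non-even bulk scores vanish. If $\sigma_a=0$, this follows from the ordering. If $\sigma_a>0$, then $g_a=\bar g$, and Lemma C.2(b) forces the odd bulk scores to vanish. Then $\nu\le\alpha=\sigma_a<\beta$, so $h_o\ge h_n$. Lemma C.2(b) now forces the irrelevant scores to vanish too.

It follows that $\alpha<\beta$, so $h_o>h_e$. Every attached triple contains an odd bulk node, so $R_a=R_b=0$. By (5),
$$u_a-u_b=4(\sigma_b-\sigma_a)^3+12(\sigma_b-\sigma_a)V>0.$$
Thus $g_a>g_b=\bar g$, and Lemma C.1 applies.

In both cases $\sigma\to\sigma^*$, so the tree is learned. ∎

### C.4 Proof of Theorem 4.5(a)

Consider any step of any tree. While (21) holds, $\sigma$ is strongly ordered, so $A\ge2/(m-1)\ge1/d$. The distribution $\mathcal D$ contributes at most $8\lambda$ in absolute value to any difference $g_i-g_j$.

If a child $i$ ties with a bulk node $j$, the other child has score at least $A/2$. Lemma C.2(a) gives
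$$g_i-g_j\ge\frac{1-\lambda}{4d}-8\lambda>0.$$
Hence (21) persists.

At a limit point with $A<1/2$, some bulk node and the lighter child both have positive score. Lemma C.2(b) gives the same strict inequality between their gradients, contradicting stationarity. Lemma C.1 completes the proof. ∎
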